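# Polynomial Stability Certificates of Plant-Independent Degree for Linear Systems with Symmetric Constraints: A Convex Network Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate dynamic programming (ADP) can replace a long prediction horizon by a convex network, but its stability guarantees demand ever higher accuracy as the plant becomes slower. This paper removes that dependence by placing the network in the costate space and using an even power $p$ as the activation. Consider a linear system with $n$ states and compact, convex, symmetric constraints. We prove that every symmetric $\lambda$-contractive convex body is approximated from inside, within the factor $(np)^{-127n/p}$, by a set that is contractive with the same $\lambda$ and whose support function is the $p$th root of such a network. Degree $O(n\varepsilon^{-1}\log(n/\varepsilon))$ therefore gives accuracy $\varepsilon$ for all system matrices and all $\lambda\le1$. The exponent is optimal up to an absolute constant for even $n\ge4$ and $p\ge n^2$. For stabilizable plants with bounded symmetric polyhedral constraints, one semidefinite program yields a one-step controller that stabilizes $(1-\varepsilon)$ times the maximal stabilizable set. Invariant sublevel sets of piecewise quadratic networks admit no plant-independent size bound.

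## 1 Introduction

### 1.1 Background

Model predictive control (MPC) solves the constrained linear quadratic regulation (CLQR) problem exactly once its horizon is long enough [2]. That horizon can be arbitrarily long when the plant is lightly damped, weakly actuated, or rapidly sampled. ADP seeks to avoid it by storing the future in a function approximator and optimizing over one step. For this purpose, He, Shi, van den Boom and De Schutter [1] use the convex piecewise quadratic (PWQ) network

$$
\hat J(x)=x^TP^*x+\sum_{i=1}^M r_i\max(0,W_i^Tx+b_i)^2,\qquad r_i\ge0,\ b_i<0. \tag{1}
$$

Its storage and online cost are governed by the width $M$. However, their stability test requires a relative error below $\inf_x x^TQx/\hat J(x)$, which tends to zero for slow plants, and $M$ is not bounded. The horizon may thus reappear in the width.

Set-based methods meet the same difficulty. Contractive polytopes approximate the maximal stabilizable set [3], but their complexity depends on the plant. Implicit invariant sets [4], [5] contain a prediction horizon. Recent work gives PWQ terminal costs on polytopes with a fixed configuration [6], shows that such polytopes can approximate all compact convex sets [7], and bounds the size of ReLU policies in terms of the problem data [8]. These results do not bound the size of a stability certificate uniformly over plants.

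Polynomials offer an alternative. The moment hierarchy of [9] converges to the maximal controlled invariant set from outside, so its approximations need not be invariant. The closest work to ours is that of Legat, Tabuada and Jungers [10] and Legat and Jungers [11]. They compute invariant inner approximations with polynomial support functions by sum-of-squares (SOS) programming. To our knowledge, no plant-independent convergence rate is known for this approach.

Barvinok [12] showed that degree $O(n\varepsilon^{-1}\log(1/\varepsilon))$ approximates any symmetric convex body within $1+\varepsilon$. Applied to a contractive set, such an approximation changes the contraction factor from $\lambda$ to $\lambda(1+\varepsilon)$. Stability is then retained only with a degree that grows like $1/(1-\lambda)$. Smoothed polyhedral functions [13] and SOS bounds on the joint spectral radius [14] lose contraction in the same way. For switched systems, no uniform degree bound exists [15].

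### 1.2 Novelties and contributions

We ask whether a convex network with one hidden layer can certify nearly the whole stabilizable set with a size that does not depend on the plant. For compact, convex, symmetric constraints, the contributions are as follows.

(1) We prove a converse theorem with a uniform degree bound (Theorem 1). Every symmetric $\lambda$-contractive convex body has an inner network approximation within $(np)^{-127n/p}$, with no loss in $\lambda$. Contractivity is certified by one SOS identity.

(2) For polytopic constraints, we show that one determinant maximization problem attains essentially the same factor for the maximal $\lambda$-contractive set, provided that this set has interior (Theorem 2). For stabilizable plants, this gives a stabilizing one-step controller without samples, set iterations, or a horizon (Theorem 3).

(3) We show that the worst-case factor is $p^{-\Theta(n/p)}$ for even $n\ge4$ and $p\ge n^2$ (Theorem 4). The lower bound holds even if invariance is not required. In this range, exact invariance therefore costs only a constant in the exponent.

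(4) We show that invariant sublevel sets of (1) need unbounded width, already for four states and a fixed box constraint (Theorem 5).

Our guarantees concern safety, stability, contraction, and the domain of attraction. We do not claim a near-optimal quadratic cost far from the origin.

## 2 Preliminaries

**Notations:** We write $\mathbb N=\{0,1,\dots\}$ and set $0^0=1$. A *body* is a compact convex set with the origin in its interior. It is symmetric if $\mathcal S=-\mathcal S$, and its support function is $h_{\mathcal S}(y)=\max_{x\in\mathcal S}y^Tx$. A *form* is a homogeneous polynomial. The SOS forms of a given degree constitute a closed convex cone. For a sequence $f=(f_t)_{t\in\mathbb N}$, we put $\|f\|_\infty=\sup_t|f_t|$, $\|f\|_1=\sum_t|f_t|$, and $(\sigma f)_t=f_{t+1}$. Convolution is denoted by $*$. The degree $p\ge2$ is always even.

### 2.1 Infinite-horizon optimal control and contractive sets

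We consider

$$
x_{t+1}=Ax_t+Bu_t,\qquad (x_t,u_t)\in\mathcal Z\subset\mathbb R^{n+m}, \tag{2}
$$

where $m=0$ is allowed.

**Assumption A1:** $\mathcal Z$ is a symmetric body.

**Definition 1.** Let $0<\lambda\le1$. A set $\mathcal S$ is *$\lambda$-contractive* if for every $x\in\mathcal S$ there is a $u$ with $(x,u)\in\mathcal Z$ and $Ax+Bu\in\lambda\mathcal S$.

This property is preserved by unions, closures, convex hulls and, under A1, a change of sign. Hence there is a largest $\lambda$-contractive set $\mathcal S_\lambda$, which is compact, convex, and symmetric.

The CLQR problem minimizes $\sum_t(x_t^TQx_t+u_t^TRu_t)$ subject to (2). The *maximal stabilizable set* $\bar X\subseteq\mathcal S_1$ consists of the initial states with finite optimal cost. The following assumption is needed only for the controller.

**Assumption A2:** $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $\mathcal Z=\mathcal X\times\mathcal U$ with polytopes $\mathcal X$ and $\mathcal U$.

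Under A2, $P^*$ and $K^*$ denote the Riccati solution and the gain of the unconstrained problem.

### 2.2 Problem formulation

As in [1], the input is obtained from the one-step problem

$$
\min_{u\in\mathcal U}\ x^TQx+u^TRu+\hat J(Ax+Bu)\quad\text{s.t.}\quad Ax+Bu\in\mathcal C. \tag{3}
$$

A contractive set provides a stabilizing pair $(\hat J,\mathcal C)$, as Section 3.5 shows. We therefore look for an approximator of contractive sets with three features:

- (F1) It is convex by construction.
- (F2) Its contractivity has a finite algebraic certificate.
- (F3) It reaches accuracy $\varepsilon$ with a size that depends only on $n$ and $\varepsilon$.

## 3 ADP design for the CLQR problem

### 3.1 Design of a convex network in costate space

We keep the single hidden layer and the nonnegative output weights of (1). The network now acts on a dual vector $(y,z)\in\mathbb R^{n+m}$:

$$
H(y,z)=\sum_{i=1}^Mr_i\,(y^TW_i+z^TU_i)^p,\qquad (W_i,U_i)\in\mathcal Z,\quad r_i\ge0,\quad\sum_ir_i=1. \tag{4}
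$$

If $H$ is any nonnegative convex form of degree $p$, then $H^{1/p}$ is a seminorm. Let $\Omega_H$ be the compact convex set with support function $H(y,0)^{1/p}$. For (4), this is an $L_p$-centroid body [16]. The next proposition is the support function criterion of [10] in our notation.

**Proposition 1.** *Let $H$ be a nonnegative convex form of degree $p$. If $H\le h_{\mathcal Z}^p$ and $H(A^Ty,B^Ty)\le\lambda^pH(y,0)$ for all $y$, then $\Omega_H$ is $\lambda$-contractive.*

**Proof.** The function $H^{1/p}$ is the support function of a compact convex set $\Gamma\subseteq\mathcal Z$, whose projection onto the state space is $\Omega_H$. The second inequality says that $[A\ B]\Gamma\subseteq\lambda\Omega_H$. ∎

Under A1, every network (4) satisfies $H\le h_{\mathcal Z}^p$. Our main result is the following.

**Theorem 1.** *Suppose that A1 holds. Let $A$ and $B$ be arbitrary, let $0<\lambda\le1$, and let $\mathcal S$ be a symmetric $\lambda$-contractive body. For every even $p\ge2$ there is a network (4), with $W_i\in\mathcal S$ and $M\le2\binom{n+p-1}{p}+1$, such that*

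*(i) $\lambda^pH(y,0)-H(A^Ty,B^Ty)$ is SOS;*

*(ii) $H(y,0)\ge(np)^{-127n}h_{\mathcal S}(y)^p$ for all $y$.*

*Consequently, $\Omega_H$ is $\lambda$-contractive and $(np)^{-127n/p}\mathcal S\subseteq\Omega_H\subseteq\mathcal S$.*

To explain the proof, regard the $r_i$ as the law of a random pair $(X,U)$. If $AX+BU$ plus conditionally centered noise has the same law as $X$, then Jensen's inequality gives invariance. The point mass at the origin has this property. For (ii), the law must also give every part of $\mathcal S$ a probability that does not depend on the plant. Averaging along a trajectory does not achieve this, because a fast transient occupies a vanishing fraction of a slow trajectory. We will instead replay each transient whenever the slower modes return close to their initial values.

### 3.2 Time scales of the unconstrained closed loop

Until the proof of Theorem 1, $(A,B)$ is stabilizable, $|\cdot|$ is an arbitrary Euclidean norm on $\mathbb R^{n+m}$ with unit ball $\mathbb B$, and

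$$0<\delta\le1/(100n^2).$$

A *trajectory* is a square-summable sequence $w_t=(x_t,u_t)$ with $x_{t+1}=Ax_t+Bu_t$. No constraint is imposed on it. We begin with a version of a classical peak gain bound [17].

**Lemma 1.** *If the complex matrix $\begin{bmatrix}T&G\\C&E\end{bmatrix}$ has spectral norm at most one and $T$ is $d\times d$, then $\|E\|+\sum_{t\ge0}\|CT^tG\|\le2d+1$.*

**Proof.** From $C^*C\preceq I-T^*T$, telescoping gives $\sum_t\|CT^t\|_F^2\le d$. Likewise, $\sum_t\|T^tG\|_F^2\le d$. Write $CT^tG=(CT^{\lfloor t/2\rfloor})(T^{\lceil t/2\rceil}G)$ and apply Cauchy–Schwarz to the even and odd $t$ separately. ∎

Let $P$ and $K$ solve the unconstrained LQR problem with stage cost $|w|^2$. For $w=(x,u)$ and $x_+=Ax+Bu$, completing the square gives

$$|w|^2+x_+^TPx_+=x^TPx+v^Tv,$$

where $v$ is an invertible linear image of $u+Kx$. Use orthonormal coordinates for $w$, and $P$-orthonormal coordinates for $x$. Then the map

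$$x_+=Tx+Gv,\qquad w=Cx+Ev$$

is an isometry. Here $T$ is the stable LQR closed-loop matrix, and $Cx$ is the pair $(x,-Kx)$. Complete this isometry to an orthogonal matrix

$$\mathbf O=\begin{bmatrix}T&G&G'\\C&E&E'\end{bmatrix}.$$

For any bounded sequence $f$, define

$$
\xi(f)=\sum_{t\ge0}(CT^t)^Tf_t,\qquad v(f)=G^T\xi(\sigma f)+E^Tf_0,\qquad d(f)=G'^T\xi(\sigma f)+E'^Tf_0 .
$$

These are the three blocks of $\mathbf O^T(\xi(\sigma f),f_0)$. Therefore

$$
\xi(\sigma f)=T\xi(f)+Gv(f)+G'd(f),\qquad f_0=C\xi(f)+Ev(f)+E'd(f). \tag{5}
$$

A trajectory satisfies $\mathbf O^T(x_{t+1},w_t)=(x_t,v_t,0)$. Iterating the first block gives $\xi(w)=x_0$, and the last block gives $d(w)=0$. By linearity and Lemma 1,

$$
|d(f)|\le(2n+1)\|f-w\|_\infty\quad\text{for every trajectory }w. \tag{6}
$$

Order the eigenvalues of $T$ as $|\zeta_1|\le\dots\le|\zeta_n|<1$, and define

$$
\beta_j=1-|\zeta_j|^2,\qquad \mu_j=1-\delta(\beta_j+\dots+\beta_n),\qquad
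\mathcal D_j=\{\tau\in\mathbb N:\ |1-\zeta_i^\tau|\le\delta\ \text{ for all } i\ge j\}.
$$

Thus $\delta\beta_j\le1-\mu_j\le n\delta\beta_j$. The set $\mathcal D_j$ contains $0$ and consists of the almost periods of mode $j$ and all slower modes.

Choose a complex orthonormal basis $\mathbf 1_1,\dots,\mathbf 1_n$ in which $T$ is upper triangular with diagonal $\zeta_1,\dots,\zeta_n$. Put $e_i(t)=CT^t\mathbf 1_i$. This is a Takenaka–Malmquist basis [18]. Since $\xi(w)=x_0$, the LQR response from the initial state of a trajectory $w$ is

$$
CT^tx_0=\sum_{i=1}^n\langle w,e_i\rangle e_i(t),\qquad \langle w,e_i\rangle=\sum_te_i(t)^*w_t. \tag{7}
$$

**Lemma 2.** *We have $\|e_i\|_\infty\le2n\beta_i^{1/2}$ and $\|e_i\|_1\le4n\beta_i^{-1/2}$. For bounded $f$ and $\tau\in\mathbb N$,*

$$|\langle\sigma^\tau f-f,e_i\rangle|\le8n\beta_i^{-1/2}\,|1-\zeta_i^\tau|\,\|f\|_\infty .$$

**Proof.** In this basis, let $T_1$ be the leading block of $T$ of size $i-1$, and let $C_1$ consist of the first $i-1$ columns of $C$. Let $g$ be the part of column $i$ of $T$ above the diagonal, and let $c$ be column $i$ of $C$.

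The columns of $\begin{bmatrix}T\\C\end{bmatrix}$ are orthonormal, so $|g|^2+|c|^2=\beta_i$. By triangularity, the columns of $\begin{bmatrix}T_1&\beta_i^{-1/2}g\\C_1&\beta_i^{-1/2}c\end{bmatrix}$ are also orthonormal. Lemma 1 shows that

$$b_i=\beta_i^{-1/2}(c,\ C_1g,\ C_1T_1g,\ \dots)$$

has $\|b_i\|_1\le2n$. Moreover, $e_i=b_i*k_i$ with $k_i(t)=\beta_i^{1/2}\zeta_i^t$. The first two bounds follow from $\|k_i\|_\infty=\beta_i^{1/2}$ and $\|k_i\|_1\le2\beta_i^{-1/2}$.

The adjoint of $\sigma^\tau$ is the delay by $\tau$ steps. This delay changes $k_i$, in $\ell_1$ norm, by

$$(1-|\zeta_i|^\tau+|1-\zeta_i^\tau|)\,\|k_i\|_1\le2|1-\zeta_i^\tau|\,\|k_i\|_1 .$$

This gives the last bound. ∎

We will read a trajectory through $n$ time pointers. Call $s=(s_1,\dots,s_n)$ *admissible* if either all entries are $\infty$, or all lie in $\mathbb N$ and $s_{j+1}-s_j\in\mathcal D_{j+1}$ for $j<n$. Set $s_{n+1}=\infty$ and $w_\infty=0$.

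**Lemma 3.** *Let $w$ be a trajectory with $\|w\|_\infty\le1$, and let $s$ be admissible. Then*

$$
\tilde w_t=\sum_{j=1}^n\mu_j^t\,(w_{t+s_j}-w_{t+s_{j+1}}) \tag{8}
$$

*is within $32n^5\delta$ of a trajectory in the norm $\|\cdot\|_\infty$.*

**Proof.** We may assume that $s$ is finite. Fix $j$ and let $z=\sigma^{s_j}w-\sigma^{s_{j+1}}w$, which is a trajectory with $\|z\|_\infty\le2$. For $r\ge1$, consider the trajectory that follows $z$ before time $r$ and the LQR law from time $r$ onward. Average these trajectories with the weights $\pi_r=(1-\mu_j)\mu_j^{r-1}$. By (7), the resulting trajectory $z'$ satisfies

$$
z'_t-\mu_j^tz_t=\sum_{i=1}^n\ \sum_{r=1}^t\pi_r\langle\sigma^rz,e_i\rangle e_i(t-r).
$$

For $i\le j$, we have $\pi_r\le n\delta\beta_i$. The inner sum then has norm at most $2n\delta\beta_i\|e_i\|_1^2\le32n^3\delta$.

For $i>j$, Lemma 2 and $s_{j+1}-s_j\in\mathcal D_{j+1}$ give $|\langle\sigma^rz,e_i\rangle|\le8n\delta\beta_i^{-1/2}$. Since $\sum_r\pi_r=1$, the inner sum has norm at most $16n^2\delta$. Summing over $i$ and $j$ proves the claim. ∎

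It remains to show that almost periods are frequent. We use a positive definite kernel of the kind familiar from the theory of almost periodic functions. Write $\zeta_i=|\zeta_i|e^{\mathrm i\omega_i}$, let $N=\lceil\delta^{-4}\rceil$, and put

$$
F(\tau)=\prod_{i=1}^n\cos^{2N}(\omega_i\tau/2),\qquad \Phi(\mu)=\sum_{\tau\ge0}\mu^\tau F(\tau)\quad(0\le\mu<1).
$$

**Lemma 4.** *The following statements hold.*

*(a) $\sum_{\tau\ge0}\mu^\tau F(s-\tau)\le2\Phi(\mu)$ for every integer $s$.*

*(b) $(1-\mu)\Phi(\mu)$ is nonincreasing in $\mu$ and is at least $\delta^{5n}$.*

*(c) $\sum_{\tau\in\mathcal D_j}F(\tau)\ge\frac12\delta^3\Phi(\mu_j)$ for every $j$.*

**Proof.** Expanding the product gives $F(\tau)=\sum_\phi c_\phi\cos\phi\tau$, with $c_\phi\ge0$ and $c_0\ge(2N+1)^{-n}\ge\delta^{5n}$.

(a) The Poisson kernel $P_\mu(\phi)=\sum_{\tau\in\mathbb Z}\mu^{|\tau|}\cos\phi\tau$ is positive. Since $F\ge0$, the sum in question is at most

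$$
\sum_{\tau\in\mathbb Z}\mu^{|\tau|}F(s-\tau)=\sum_\phi c_\phi P_\mu(\phi)\cos\phi s\le\sum_\phi c_\phi P_\mu(\phi)=2\Phi(\mu)-1.
$$

(b) With $a=1-\cos\phi$, we have

$$
(1-\mu)\sum_{\tau\ge0}\mu^\tau\cos\phi\tau=\frac{(1-\mu)(1-\mu\cos\phi)}{(1-\mu)^2+2\mu a}=1-\frac{(1+\mu)a}{(1-\mu)^2/\mu+2a}.
$$

This is nonnegative, nonincreasing in $\mu$, and equal to one for $\phi=0$. Multiply by $c_\phi$ and sum.

(c) Let $\nu=\delta^2/(\beta_j+\delta^2)$, and draw $\tau\in\mathbb N$ with probability $\nu^\tau F(\tau)/\Phi(\nu)$. By (b),

$$
\mathbb E|\zeta_j|^\tau=\frac{\Phi(\nu|\zeta_j|)}{\Phi(\nu)}\ge\frac{1-\nu}{1-\nu|\zeta_j|}\ge1-\frac{\nu\beta_j}{1-\nu}=1-\delta^2 .
$$

By Markov's inequality, the event $1-|\zeta_j|^\tau>\delta/2$ has probability at most $2\delta\le1/4$.

If $|1-e^{\mathrm i\omega_i\tau}|>\delta/2$ for some $i$, then $F(\tau)\le e^{-N\delta^2/16}$. By (b), this event has probability at most $\delta^{-5n}e^{-1/(16\delta^2)}$, which is below $1/4$ because $1/\delta\ge100n^2$.

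Outside these two events, $\tau\in\mathcal D_j$. Hence $\sum_{\mathcal D_j}F\ge\Phi(\nu)/2$. Finally, $1-\nu\ge\beta_j/2\ge1-\mu_j$, so (b) gives

$$\Phi(\nu)\ge\frac{1-\mu_j}{1-\nu}\,\Phi(\mu_j)\ge\delta^3\Phi(\mu_j).\qquad∎$$

### 3.3 Construction of the network

The next proposition is the central step. Its constants do not involve the plant.

**Proposition 2.** *Let $w$ be a trajectory with $\|w\|_\infty\le1$ and initial state $x_0$. Put $\eta=340n^7\delta$. There are bounded random vectors $X,U,X'$ such that*

*(a) $X'$ has the same law as $X$, and $\mathbb E[X'\mid X,U]=AX+BU$;*

*(b) $(X,U)\in\{0,w_0,w_1,\dots\}+\eta\mathbb B$ almost surely;*

*(c) with probability at least $\delta^{10n}$, $X-x_0$ is the state part of a vector in $\eta\mathbb B$.*

**Proof.** *Step 1: a Markov chain of pointers.* One transition consists of three operations.

1. **Advance.** Add one to every pointer.
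2. **Merge.** Draw a level $l\in\{0,\dots,n\}$, where $l=j\ge1$ has probability $\delta\beta_j$. Set $s_1,\dots,s_l$ equal to $s_{l+1}$.
3. **Restart.** For $j=n,n-1,\dots,1$ in turn, draw a uniform number in $[0,1]$. If it is below $\rho_j(s_{j+1})$, set $s_1,\dots,s_j$ equal to zero. This is a restart of level $j$.

All draws are independent. We take $\rho_n=\delta(1-\mu_n)$. For $j<n$, we take $\rho_j(s)=\delta F(s)/\Phi(\mu_j)$ if $s\in\mathcal D_{j+1}$, and $\rho_j(s)=0$ otherwise.

Each operation preserves admissibility. A merge of level $n$ has positive probability and erases the past. The chain therefore has a stationary version $(s(t))_{t\in\mathbb Z}$.

*Step 2: restarts have little effect on forecasts.* Start the chain from any admissible $s$. Run a copy that uses the same merges but ignores all restarts. Call a restart of level $j$ *live* until the next merge of level at least $j$.

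At every moment, the chain and its copy agree in all pointers above the highest live level. They agree completely if no restart is live. Indeed, a restart of level $j$ changes only the first $j$ pointers. A merge at or above the highest live level copies a pointer on which both chains agree and ends all live restarts. A lower merge leaves the higher pointers unchanged.

Suppose that some restart is live at time $t$. Choose one of the highest level $j$, made at step $r$. No merge of level at least $j$ occurs in steps $r+1,\dots,t$. Hence no higher restart was live when this one was made. At that moment, pointer $j+1$ agreed with the copy, and so it equaled $s_i+r$ for some $i>j$. A union bound over $j,i,r$, the independence of the draws, and Lemma 4(a) give

$$
\mathbb P(\text{a restart is live at time }t)\le\sum_{1\le j<i\le n+1}\ \sum_{r=1}^t\rho_j(s_i+r)\,\mu_j^{t-r}\le2n^2\delta. \tag{9}
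$$

Let $l^*$ be the highest merge level in the first $t$ steps, with $l^*=0$ for $t=0$. The first pointer of the copy equals $s_{l^*+1}+t$, and $\mathbb P(l^*<j)=\mu_j^t$. The mean of $w$ at this pointer is therefore (8). Define the *forecast*

$$f^s_t=\mathbb E[\,w_{s_1(t)}\mid s(0)=s\,].$$

By (9) and Lemma 3, $f^s$ is within $4n^2\delta+32n^5\delta\le36n^5\delta$ of a trajectory. Thus (6) yields

$$
|d(f^s)|\le36(2n+1)n^5\delta . \tag{10}
$$

*Step 3: the first pointer is often an almost period.* In the stationary regime, let

$$q_j=\mathbb P(s_j=0),\qquad g_j=\sum_{\tau\in\mathcal D_j}F(\tau)\,\mathbb P(s_j=\tau).$$

Let $\tau\in\mathcal D_j$. Since $\mu_j\ge1-\beta_j/2\ge|\zeta_j|$, we have $\mu_j^\tau\ge1-\delta$. If $s_j(0)=0$, then $s_j(\tau)=\tau$ unless a merge of level at least $j$ occurs or a restart is live at time $\tau$. By (9),

$$\mathbb P(s_j=\tau)\ge q_j(1-\delta-2n^2\delta)\ge q_j/2.$$

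Lemma 4(c) now gives $g_j\ge\delta^4q_j\Phi(\mu_j)$.

For $j\ge2$, the restart of level $j-1$ is decided after $s_j$ has reached its final value for that step. Hence $q_{j-1}\Phi(\mu_{j-1})\ge\delta g_j$. Also, $q_n\ge\rho_n$, so $q_n\Phi(\mu_n)\ge\delta^{5n+1}$ by Lemma 4(b). Combining these inequalities gives

$$
\mathbb P(s_1\in\mathcal D_1)\ge g_1\ge\delta^4\,\delta^{5(n-1)}\,\delta^{5n+1}=\delta^{10n}. \tag{11}
$$

*Step 4: exact dynamics.* Let $\mathcal F_t$ be the history of the stationary chain up to time $t$. Write $f^{(t)}=f^{s(t)}$ and $d_t=d(f^{(t)})$. The Markov property gives $\mathbb E[f^{(t+1)}\mid\mathcal F_t]=\sigma f^{(t)}$. Define

$$
X_t=\xi(f^{(t)})-\sum_{r\ge0}T^rG'd_{t-1-r},\qquad (X_t,U_t)=CX_t+Ev(f^{(t)}).
$$

This process is stationary and adapted. The first identity in (5) gives

$$\mathbb E[X_{t+1}\mid\mathcal F_t]=TX_t+Gv(f^{(t)})=AX_t+BU_t.$$

Thus $(X,U,X')=(X_0,U_0,X_1)$ satisfies (a). The second identity in (5) gives

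$$(X_t,U_t)=w_{s_1(t)}-E'd_t-\sum_{r\ge0}CT^rG'd_{t-1-r}.$$

By Lemma 1 and (10), the correction to $w_{s_1(t)}$ has norm at most $36(2n+1)^2n^5\delta\le324n^7\delta$. This proves (b).

For $\tau\in\mathcal D_1$, (7) and Lemma 2 give $|C(x_\tau-x_0)|\le16n^3\delta$. The state part of this vector is $x_\tau-x_0$. Together with (11), this proves (c). ∎

**Proof of Theorem 1.** Statements (i) and (ii) involve $U_i$ only through $BU_i$. We may therefore project the inputs onto $(\ker B)^\perp$ and lift the $U_i$ back at the end. So assume $m\le n$.

The set $\mathcal Z'=\{(x,u)\in\mathcal Z:x\in\mathcal S\}$ is a symmetric body whose projection onto the state space is $\mathcal S$. By John's theorem, there is a Euclidean norm with $(2n)^{-1/2}\mathbb B\subseteq\mathcal Z'\subseteq\mathbb B$.

Fix $0<\alpha<1$ and consider the plant $(A',B')=(\alpha/\lambda)(A,B)$. By contractivity, every $x_0\in\mathcal S$ is the initial state of a trajectory of this plant with $w_t\in\alpha^t\mathcal Z'$. In particular, $(A',B')$ is stabilizable. Take

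$$\theta=\frac1{4p},\qquad\delta=\frac1{2000\,n^8p}.$$

Then $\eta\mathbb B\subseteq\theta\mathcal Z'$.

The usual volume argument covers $\mathcal S$ by at most $(1+2/\theta)^n\le(9p)^n$ sets $x_0+\theta\mathcal S$ with $x_0\in\mathcal S$. Apply Proposition 2 to each center, mix the resulting laws with equal weights, and divide all vectors by $1+\theta$. Property (a) is preserved, and now $(X,U)\in\mathcal Z'$ almost surely.

For each $y$, some center satisfies $y^Tx_0\ge(1-\theta)h_{\mathcal S}(y)$. By (c),

$$
\mathbb E(y^TX)^p\ge\frac{\delta^{10n}}{(9p)^n}\Big(\frac{1-2\theta}{1+\theta}\Big)^ph_{\mathcal S}(y)^p\ge(np)^{-127n}h_{\mathcal S}(y)^p. \tag{12}
$$

Here we used $(1-3\theta)^p\ge1/4\ge p^{-2}$, $9p\le p^5$, and $1/\delta\le(np)^{12}$.

Next, put $a=y^TX'$ and $b=y^T(A'X+B'U)$. By (a),

$$
\mathbb E(y^TX)^p-\mathbb E\big(y^T(A'X+B'U)\big)^p=\mathbb E\big[a^p-b^p-pb^{p-1}(a-b)\big]. \tag{13}
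$$

The expression in brackets is a nonnegative form in the two variables $a,b$, and every such form is SOS. Hence (13) is SOS in $y$.

The pair of forms $\big((y^TX)^p,(y^T(AX+BU))^p\big)$ lies in a space of dimension $2\binom{n+p-1}{p}$ and depends continuously on $(X,U)\in\mathcal Z'$. By Carathéodory's theorem, its mean is reproduced by a law with at most $2\binom{n+p-1}{p}+1$ atoms in $\mathcal Z'$. This gives a network that satisfies (ii) and for which $\lambda^pH(y,0)-\alpha^pH(A^Ty,B^Ty)$ is SOS.

The network parameters lie in a compact set that does not depend on $\alpha$. Letting $\alpha\to1$ along a subsequence proves (i) and (ii). The last statement follows from Proposition 1 and $W_i\in\mathcal S$. ∎

For a fixed linear feedback, the network can act on the state itself.

**Corollary 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$ with $\|Ax\|\le\lambda\|x\|$ for all $x$, where $0<\lambda\le1$. There is a network $V(x)=\sum_ir_i(W_i^Tx)^p$, with $r_i\ge0$ and the width of Theorem 1, such that*

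$$V(Ax)\le\lambda^pV(x),\qquad (np)^{-127n}\|x\|^p\le V(x)\le\|x\|^p .$$

**Proof.** Apply Theorem 1 to $A^T$ with $m=0$, taking the dual unit ball as both $\mathcal S$ and $\mathcal Z$. ∎

Since the bound is uniform, it also survives a vanishing sampling time.

**Corollary 2.** *Let $\mathcal S$ and $\mathcal U$ be symmetric bodies, and let $\mathcal S$ be controlled invariant for $\dot x=Ax+Bu$, $u\in\mathcal U$. There is a network (4) with $\mathcal Z=\mathcal S\times\mathcal U$ and the width of Theorem 1 that satisfies (ii) and for which*

$$-\sum_ir_i(y^TW_i)^{p-1}\,y^T(AW_i+BU_i)$$

*is SOS.*

This is an SOS certificate for the continuous-time invariance condition of [11, Corollary 10].

**Proof.** Average an admissible solution starting at $x$ with the density $h^{-1}e^{-t/h}$. The averages $(\bar x,\bar u)\in\mathcal S\times\mathcal U$ satisfy $\bar x-x=h(A\bar x+B\bar u)$. For small $h>0$, $\mathcal S$ is therefore $1$-contractive for

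$$x_+=(I-hA)^{-1}(x+hBu)=x+h(Ax+Bu)+O(h^2).$$

Apply Theorem 1, divide (i) by $ph$, and let $h\to0$ along a subsequence on which the parameters converge. ∎

**Remark 1.** Asymmetric constraints can be handled by one extra coordinate, which acts as a bias. Let $\mathcal Z$ be a body with $-\mathcal Z\subseteq\kappa\mathcal Z$, and let $\mathcal S$ be a $\lambda$-contractive body. Add a state $s_+=\lambda s$ and apply Theorem 1 to the convex hulls of $\pm(\mathcal Z\times\{1\})$ and $\pm(\mathcal S\times\{1\})$. Let $\gamma$ be the approximation factor in dimension $n+1$. The slice of $\Omega_H$ at $s=\gamma$ contains $\gamma\mathcal S$ and is $\lambda$-contractive for the constraint set

$$\tfrac{1+\gamma}2\mathcal Z+\tfrac{1-\gamma}2(-\mathcal Z)\subseteq(1+\kappa(1-\gamma))\mathcal Z.$$

Dividing the slice by $1+\kappa(1-\gamma)$ restores the original constraints.

### 3.4 Training by one semidefinite program

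The random construction is needed only in the proof. Let $\mathcal Z=\{w:|a_l^Tw|\le1,\ l=1,\dots,n_c\}$. For a linear functional $L$ on the forms of degree $p$ in $(x,u)$, define

$$H_L(y,z)=L\big((y^Tx+z^Tu)^p\big),\qquad \Sigma(L)=L\big(\varphi(x)\varphi(x)^T\big),$$

where $\varphi(x)$ lists the $D=\binom{n+p/2-1}{p/2}\le p^n$ monomials of degree $p/2$ in $x$. Consider the convex problem

$$
\begin{aligned}
\max_L\quad&\log\det\Sigma(L)\\
\text{s.t.}\quad&L(q^2)\ge0\ \text{ for all forms }q(x,u)\text{ of degree }p/2,\\
&H_L(a_l)\le1,\quad l=1,\dots,n_c,\\
&\lambda^pH_L(y,0)-H_L(A^Ty,B^Ty)\ \text{ is SOS}.
\end{aligned} \tag{14}
$$

All constraints are linear or semidefinite. Problem (14) is a moment version of the programs in [10]. For $p=2$, it computes a contractive ellipsoid of maximal volume.

**Theorem 2.** *Suppose that A1 holds, $\mathcal Z$ is a polytope, and $\mathcal S_\lambda$ has nonempty interior. Then (14) has a maximizer. For every maximizer $L$, the form $H_L$ is convex, the set $\Omega=\Omega_{H_L}$ is $\lambda$-contractive, and*

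$$(np)^{-128n/p}\,\mathcal S_\lambda\subseteq\Omega\subseteq\mathcal S_\lambda .$$

**Proof.** Let $L$ be feasible and write $w=(x,u)$. Then $H_L\ge0$. Its second derivative at $c$ in the direction $c'$ is

$$p(p-1)\,L\big((c^Tw)^{p-2}(c'^Tw)^2\big)\ge0,$$

so $H_L$ is convex. The polar of $\mathcal Z$ is the convex hull of the $\pm a_l$, and hence $H_L\le h_{\mathcal Z}^p$. Proposition 1 gives contractivity and the upper inclusion. Since $L\mapsto H_L$ is linear and injective, this bound also shows that the closed feasible set is compact.

We next find a feasible point with $\Sigma(L)\succ0$. Theorem 1 with degree two gives a positive semidefinite quadratic form $H_2$ such that $H_2(y,0)$ is positive definite and $\lambda^2H_2(y,0)\ge H_2(A^Ty,B^Ty)$. Let $L$ be the expectation under a centered Gaussian law whose covariance is a small multiple of the matrix of $H_2$. Then $\Sigma(L)\succ0$, and $H_L$ is a small multiple of $H_2^{p/2}$. The factorization $a^k-b^k=(a-b)\sum_{i<k}a^ib^{k-1-i}$ with $k=p/2$ verifies the SOS constraint. A maximizer therefore exists and has $\Sigma(L)\succ0$.

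Finally, we use John's argument, as in [12]. Let $L$ be a maximizer, and let $L'$ be the expectation under the network of Theorem 1 for $\mathcal S_\lambda$. Then $L'$ is feasible. First-order optimality gives $\operatorname{tr}(\Sigma(L)^{-1}\Sigma(L'))\le D$, and thus $\Sigma(L')\preceq D\,\Sigma(L)$. Evaluating both sides on the coefficient vector of $(y^Tx)^{p/2}$ gives

$$H_L(y,0)\ge H_{L'}(y,0)/D\ge(np)^{-128n}h_{\mathcal S_\lambda}(y)^p.\qquad∎$$

The computed form $H_L$ need not be a sum of powers. The controller below uses only its convexity and its certificate.

### 3.5 Suboptimal control law and stability analysis

Assume A1 and A2, and fix $0<\varepsilon\le1/2$. Choose an ellipsoid $\mathcal E=\{x:x^TP^*x\le c\}$, $c>0$, on which $(x,-K^*x)\in\mathcal Z$. Choose $\lambda_0\in(0,1)$ and $\varrho>0$ with $(A-BK^*)\mathcal E\subseteq\lambda_0\mathcal E$ and $\mathcal X\subseteq\varrho\mathcal E$. Solve (14) with

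$$
\lambda=\frac{2\varrho+\varepsilon\lambda_0}{2\varrho+\varepsilon},\qquad \frac{128\,n\ln(np)}p\le\frac\varepsilon2 . \tag{15}
$$

We combine the resulting $\Omega$ with the LQR law by interpolation, as in [19] and [6]. This retains the local–global structure of (1). Let $\mathcal C=\operatorname{conv}(\Omega\cup\mathcal E)$ and, for $x\in\mathcal C$, define

$$
\vartheta(x)=\min\{\vartheta\in[0,1]:x\in\vartheta\Omega+(1-\vartheta)\mathcal E\},\qquad
\hat J(x)=x^TP^*x+\frac{\bar v}{1-\lambda^2}\,\vartheta(x)^2. \tag{16}
$$

Here $\bar v$ is the maximum of $(u+K^*x)^T(R+B^TP^*B)(u+K^*x)$ over $\mathcal Z$. The function $\vartheta$ is nonnegative, convex, and lower semicontinuous, so (3) is a convex problem.

**Theorem 3.** *Suppose that A1 and A2 hold. With (15) and (16), problem (3) is recursively feasible on $\mathcal C$, and $(1-\varepsilon)\bar X\subseteq\mathcal C\subseteq\mathcal X$. The origin is exponentially stable for all initial states in $\mathcal C$. On $\mathcal E$, the controller equals the optimal law $-K^*x$.*

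**Proof.** Let $\mathcal S=(1-\frac\varepsilon2)\mathcal S_1+\frac\varepsilon2\mathcal E$. A convex combination of inputs moves each point of $\mathcal S$ admissibly into $(1-\frac\varepsilon2)\mathcal S_1+\frac\varepsilon2\lambda_0\mathcal E$. This set lies in $\lambda\mathcal S$, because

$$(1-\lambda)\mathcal S_1\subseteq(1-\lambda)\varrho\,\mathcal E=\tfrac\varepsilon2(\lambda-\lambda_0)\mathcal E.$$

Hence $\mathcal S_\lambda$ has interior and contains $(1-\frac\varepsilon2)\bar X$. Theorem 2 and (15) give $(1-\varepsilon)\bar X\subseteq\Omega\subseteq\mathcal C\subseteq\mathcal X$.

Write $x\in\mathcal C$ as $\vartheta a+(1-\vartheta)b$, with $\vartheta=\vartheta(x)$, $a\in\Omega$, and $b\in\mathcal E$. Let $u_a\in\mathcal U$ move $a$ into $\lambda\Omega$, and take $u=\vartheta u_a-(1-\vartheta)K^*b\in\mathcal U$. The successor $x_+$ lies in $\mathcal C$ and has $\vartheta(x_+)\le\lambda\vartheta$. Moreover, $u+K^*x=\vartheta(u_a+K^*a)$. The Riccati identity gives

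$$
x^TQx+u^TRu+\hat J(x_+)\le x^TP^*x+\bar v\vartheta^2+\frac{\bar v\lambda^2\vartheta^2}{1-\lambda^2}=\hat J(x).
$$

Thus (3) is feasible, and its minimizer decreases $\hat J$ by at least $x^TQx$. Since $\vartheta$ vanishes on $\mathcal E$ and is at most one, $\hat J$ lies between two positive definite quadratic forms on $\mathcal C$. Exponential stability follows. For $x\in\mathcal E$, the objective of (3) is at least $x^TP^*x$, with equality exactly at $u=-K^*x$. ∎

### 3.6 Complexity analysis

Condition (15) holds with

$$p=O\big(n\varepsilon^{-1}\log(n/\varepsilon)\big).$$

Since $\binom{n+p-1}{p}\le(e+ep/n)^n$, both the width in Theorem 1 and the number of stored coefficients of $H_L(\cdot,0)$ are at most

$$\big(c\,\varepsilon^{-1}\log(n/\varepsilon)\big)^n$$

for an absolute constant $c$.

Offline, (14) has $\binom{n+m+p-1}{p}$ moment variables, two semidefinite blocks of sizes $\binom{n+m+p/2-1}{p/2}$ and $D$, and $n_c$ linear inequalities. Online, (3) is a convex problem in $O(n+m)$ variables. The gauge of $\Omega$ that appears in it is evaluated by maximizing the smooth concave function $y^Tx-H_L(y,0)$ over $y\in\mathbb R^n$.

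None of these sizes depends on $A$, $B$, $Q$, $R$, $\lambda$, or the MPC horizon. They count real numbers and do not address numerical conditioning. They are exponential in $n$, and the constants have not been optimized.

## 4 Examples

Two analytical examples show the limits of approximation. Both use lightly damped oscillators in a box. Let $n=2k$ and $x=(x_1,\dots,x_k)$ with $x_j\in\mathbb R^2$. Take

$$
A=\lambda\operatorname{diag}(R_{\omega_1},\dots,R_{\omega_k}),\qquad B=0,\qquad\mathcal X=[-1,1]^n. \tag{17}
$$

Here $R_\omega$ is the rotation by $\omega$, and $2\pi,\omega_1,\dots,\omega_k$ are rationally independent. The powers of $A/\lambda$ are dense in the group of blockwise rotations. Hence $\mathcal S_\lambda$ is the product $\mathbb D^k$ of unit discs.

### 4.1 Example 1: optimality of the rate

**Theorem 4.** *Let $n=2k\ge4$ and $p\ge n^2$. Let $L$ be nonnegative on squares, as is the case for every network (4) and every feasible point of (14). If $\gamma\mathbb D^k\subseteq\Omega_{H_L}\subseteq\mathbb D^k$ with $\gamma>0$, then $\gamma\le p^{-n/(24p)}$.*

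**Proof.** Let $\phi_1,\dots,\phi_k$ be independent uniform angles, $y_j=(\cos\phi_j,\sin\phi_j)$, and $m_a=\mathbb E\cos^a\phi_1$. For vectors $\alpha\in\mathbb N^k$ with even entries summing to $p$, put $\Lambda(\alpha)=L(\prod_j|x_j|^{\alpha_j})$. Averaging the upper inclusion over directions in block $j$ gives $L(|x_j|^p)\le1/m_p$.

The second difference of $\Lambda$ in a direction that transfers degree two from block $j$ to block $i$ has the form $L(q\,(|x_i|^2-|x_j|^2)^2)$, where $q$ is SOS. It is therefore nonnegative. Moving to an endpoint in such directions repeatedly shows that the maximum of $\Lambda$ is attained at a vector with one nonzero entry. Thus $\Lambda\le1/m_p$.

Averaging the lower inclusion over $y=(y_1,\dots,y_k)$ now gives

$$
(\gamma k)^p\le\sum_\alpha\binom p\alpha\Big(\prod_jm_{\alpha_j}\Big)\Lambda(\alpha)\le\frac1{m_p}\,\mathbb E\Big(\sum_j\cos\phi_j\Big)^p .
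$$

We have $m_p\ge(2p)^{-1/2}$ and $t^p\le e^{p(t-1)}+e^{p(-t-1)}$. Since $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, we also have $\mathbb Ee^{-a(1-\cos\phi_1)}\le(\pi/(8a))^{1/2}$. Taking $t=k^{-1}\sum_j\cos\phi_j$ and $a=p/k$ yields

$$\gamma^p\le\sqrt{8p}\,\Big(\frac{\pi k}{8p}\Big)^{k/2}.$$

For $k=2$ and $p\ge16$, this is at most $2.23p^{-1/2}\le p^{-1/6}$. For $k\ge3$, the inequality $k\le\sqrt p/2$ bounds it by $p^{1/2-k/4}\le p^{-k/12}$. In both cases, $\gamma^p\le p^{-n/24}$. ∎

For $p\ge n^2$, Theorem 2 guarantees the factor $p^{-192n/p}$. For even $n\ge4$, the worst-case factor of (14) over all plants and symmetric polytopes covered by that theorem therefore lies between $p^{-192n/p}$ and $p^{-n/(24p)}$.

### 4.2 Example 2: PWQ networks need unbounded width

Take $n=4$ and $\lambda<1$ in (17), so that $\bar X\supseteq\mathbb D^2$. Say that a convex set has *PWQ complexity at most $M$* if there are $M$ hyperplanes such that, in each open cell of their arrangement, the boundary of the set lies in the zero set of a nonzero polynomial of degree at most two. This covers the sublevel sets of (1), which serve as domains of attraction in [1, Corollary 1]. It also covers polytopes with $M$ facets.

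**Theorem 5.** *Consider (17) with $n=4$. For every $M$ and all $\lambda<1$ sufficiently close to one, no compact convex set $\Omega$ of PWQ complexity at most $M$ satisfies both $A\Omega\subseteq\Omega$ and $\frac34\mathbb D^2\subseteq\Omega\subseteq\mathcal X$.*

**Proof.** Suppose that such sets $\Omega_l$ exist for a sequence $\lambda_l\to1$. Normalize the coefficient vectors of the $M$ affine functions and of the quadratic polynomial attached to each sign pattern. Along a subsequence, all of them converge to nonzero limits, and $\Omega_l$ converges to a body $\Omega$ in the Hausdorff metric. This body is invariant under all blockwise rotations. Hence $\frac34\mathbb D^2\subseteq\Omega\subseteq\mathbb D^2$.

The boundary of $\Omega$ is a union of tori $\{|x_1|=a,\ |x_2|=b\}$. The pairs $(a,b)$ with $a,b>0$ form an arc, parametrized by the polar angle. Fix one such pair. Its torus is not covered by finitely many hyperplanes, so it contains a point at which none of the limiting affine functions vanishes. A neighborhood of this point has one fixed sign pattern for all large $l$. In that neighborhood, $\partial\Omega$ lies in the zero set of one nonzero quadratic polynomial $q$.

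By analyticity in the angles, $q$ vanishes on the entire torus of every nearby pair on the arc. Regard $x_1,x_2$ as complex numbers. Apart from $1$, $|x_1|^2$ and $|x_2|^2$, the monomials of degree at most two in $x_1,\bar x_1,x_2,\bar x_2$ have distinct nonzero angular frequencies. It follows that

$$q=c_0+c_1|x_1|^2+c_2|x_2|^2.$$

The arc of points $(a^2,b^2)$ is thus locally contained in a line, and by connectedness it lies in a single line. Therefore $\Omega=\{c_1|x_1|^2+c_2|x_2|^2\le1\}$ for some $c_1,c_2$. The inclusion $\Omega\subseteq\mathbb D^2$ forces $c_1,c_2\ge1$. The inclusion $\frac34\mathbb D^2\subseteq\Omega$ forces $c_1+c_2\le16/9$, a contradiction. ∎

## 5 Conclusions and future work

For linear systems with compact, convex, symmetric constraints, the degree needed to approximate a symmetric contractive body without losing contraction depends only on the state dimension and the accuracy. The resulting rate is optimal, up to the constant in the exponent, for even $n\ge4$ and $p\ge n^2$. For stabilizable plants with polytopic constraints, one semidefinite program turns this into a stabilizing one-step controller on nearly the whole stabilizable set. Invariant sublevel sets of PWQ networks have no comparable bound.

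The design is exponential in $n$, assumes a known model without disturbances, and guarantees the optimal quadratic cost only near the origin. Two questions remain open. The first is whether $\log(n/\varepsilon)$ can be replaced by $\log(1/\varepsilon)$, as in approximation without dynamics. The second is whether Corollary 1, in which the network acts on the state, extends to systems with constrained inputs.
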